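\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dl}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\dlb}[1]{\ensuremath{\mathcal{#1}^{\bullet}}}
\newcommand{\pf}{{\bullet}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\Rol}{\mathsf{Rol}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\lst}{\mathsf{list}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\begin{document}

\title{A connection method with tight complexity bounds for description logics with concept and role typicality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A connection method with tight complexity bounds}
\institute{}
\maketitle

\begin{abstract}
Fernandes, Freitas, Varzinczak and Farias gave a terminating connection method for \dlb{ALCH}, a description logic with typicality operators on concepts and roles. We study the 32 logics obtained from \dl{ALC} by adding these operators and any choice of transitivity (\dl S), role inclusions (\dl H), nominals (\dl O), inverses (\dl I) and number restrictions (\dl Q, on simple roles and in unary). For the 27 logics that contain neither \dl{OIQ} nor \dl{SHOI}, we give a sound, complete and terminating connection method with lemmas. It yields tight bounds for consistency under the preferential semantics. The bound is \textsc{ExpTime} for 23 logics, including \dlb{ALCH}, where the earlier calculus can need doubly exponential proofs. It is \textsc{NExpTime} for \dlb{SHO} and \dlb{SHOQ}, where the matrix is guessed, and \textsc{2ExpTime} for \dlb{SHI} and \dlb{SHIQ}. We also prove that \dlb{SHOI} and \dlb{SHOIQ} are undecidable and, without the connection method, that \dlb{ALCOIQ} and \dlb{ALCHOIQ} are \textsc{NExpTime}-complete. Only \dlb{SOIQ} is left open.
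\end{abstract}

\section{Introduction}

Ontologies often make statements that hold only for the typical members of a class. Preferential description logics (DLs) give such statements a meaning by ordering objects according to their normality. The main examples are the typicality logics of Giordano et al.~\cite{ggop} and the defeasible subsumptions of Britz et al.~\cite{britz}. Varzinczak~\cite{varz} added an order on pairs of objects, so that roles have typical instances too, and gave a tableau algorithm for the resulting logic.

For typicality on concepts, the cost of reasoning is well understood: Giordano and Gliozzi~\cite{gg} encode a preferential extension of \dl{SROIQ} into \dl{SROIQ} in polynomial time. Less is known about roles. Britz and Varzinczak~\cite{bv} study defeasible roles in \dl{SROIQ}, but in a different language with parameterised orders. For the single order on pairs used in~\cite{varz}, we know of no earlier complexity classification.

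Bibel's connection method~\cite{bibel} proves a formula by linking complementary literals in its matrix. Freitas and Otten~\cite{fo} adapted it to \dl{ALC}, and Fernandes, Freitas and Varzinczak~\cite{ffv} added concept typicality. The work closest to ours is that of Fernandes, Freitas, Varzinczak and Farias~\cite{source}. Their main result is a sound, complete and terminating connection method for \dlb{ALCH}. It comes with no complexity bound, and it does not cover transitivity, nominals, inverses or counting.

In this paper, we extend that result to 27 logics and match each of them with a lower bound. Already on \dl{ALC}, our method is exponentially faster in the worst case (Proposition~\ref{prop:long}). The table gives the complexity of knowledge base consistency when both typicality operators are added to the logics listed. Number restrictions use simple roles and unary numbers.

\begin{center}
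\begin{tabular}{l@{\quad}l@{\quad}c}
\hline
Underlying logic & Consistency & Our method applies\\
\hline
the 23 without \dl{OIQ}, \dl{SHO}, \dl{SHI} & \textsc{ExpTime}-complete & yes\\
\dl{SHO}, \dl{SHOQ} & \textsc{NExpTime}-complete & yes\\
\dl{SHI}, \dl{SHIQ} & \textsc{2ExpTime}-complete & yes\\
\dl{ALCOIQ}, \dl{ALCHOIQ} & \textsc{NExpTime}-complete & no\\
\dl{SHOI}, \dl{SHOIQ} & undecidable & no\\
\dl{SOIQ} & open & no\\
\hline
\end{tabular}
\end{center}

Classically, \dl{SHO}, \dl{SHI} and \dl{SHOI} are all \textsc{ExpTime}-complete (see, e.g.,~\cite{ceo}). Role typicality separates them, because it can test whether a pair belongs to several roles at once.

Several ingredients come from earlier work. We use the modal reading of typicality from~\cite{ggop} and forest models with links back to nominals, as in~\cite{ceo}. Lemmas and regularity are standard in connection calculi~\cite{as,lmg}, and our lemma loop is a form of type elimination~\cite{pratt}. Glimm and Kazakov~\cite{gk} showed that role conjunctions raise the complexity of \dl{SHI} but not of \dl{SHQ}. We use their lower bound, and our treatment of transitivity follows the same distinction. Our proofs do not rely on those of~\cite{source}.

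\section{The defeasible DLs $\LL^\bullet$}

Let $\LL$ extend \dl{ALC} by some of the features \dl S, \dl H, \dl O, \dl I, \dl Q. We say that $\LL$ \emph{contains} \dl{SHO} if it has these three features, and similarly for other combinations. The roles and concepts of $\LL^\bullet$ are given by
\begin{align*}
R &::= r \mid \pf R \mid R^-,\\
D &::= A \mid \top \mid \bot \mid \neg D \mid D\sqcap D \mid D\sqcup D \mid \exists R.D \mid \forall R.D \mid \pf D\\
&\qquad \mid \{a\} \mid {\geq}k\,R.D \mid {\leq}k\,R.D .
\end{align*}
Inverses require \dl I, nominals \dl O, and number restrictions \dl Q. We identify $R^{--}$ with $R$ and write numbers in unary.

A \emph{knowledge base} (KB) $\K$ is a finite set of concept inclusions $D\sub E$, assertions $D(a)$, $R(a,b)$, $\neg R(a,b)$, role inclusions $R\sub S$ (with \dl H), and transitivity axioms for role names (with \dl S). The \emph{non-simple} roles form the least set that contains the transitive names and is closed under passing between $R$ and $R^-$, between $R$ and $\pf R$, and from $R$ to $S$ when $R\sub S\in\K$. Only simple roles may occur in number restrictions.

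\begin{definition}[Semantics~\cite{varz,source}]
A \emph{bi-ordered interpretation} $\OO$ is a classical interpretation together with well-founded strict partial orders $<$ on $\Delta^\OO$ and $\ll$ on $\Delta^\OO\times\Delta^\OO$. We put $(\pf D)^\OO=\min_< D^\OO$ and $(\pf R)^\OO=\min_\ll R^\OO$. The other constructors and the axioms have their classical meaning.
\end{definition}

A KB is \emph{consistent} if it has a bi-ordered model. We do not assume unique names. Entailment of an inclusion or assertion reduces to inconsistency by asserting a counterexample, using fresh individual names for an inclusion.

By naming each subconcept and its complement, we put a KB into \emph{normal form} in polynomial time. It then has at least one individual name, its concept assertions use concept names, and its concept axioms have the forms
\begin{gather*}
\top\sub\beta,\qquad A\equiv\pf B,\qquad A\equiv\{a\},\\
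A\sub\forall R.B,\qquad A\sub{\geq}k\,R.B,\qquad A\sub{\leq}k\,R.B .
\end{gather*}
Here $A,B$ are concept names and $\beta$ is a Boolean combination of concept names. We write ${\geq}1\,R.B$ for $\exists R.B$, whether or not $R$ is simple.

\section{A forest representation}\label{sec:forest}

Fix a KB $\K$ in normal form. Our aim is to describe its models by conditions that mention only a few neighbouring terms.

\subsection{Types and labels}

Let $\Rol$ be the set of roles in $\K$, closed under subexpressions and, with \dl I, under inverses. Let $\Tr\subseteq\Rol$ consist of the transitive names and, with \dl I, their inverses. For each $\pf B$ in $\K$ and each $\pf R\in\Rol$, take a symbol $\Diamond B$ or $\Diamond R$. It stands for ``some instance of $B$ (or $R$) lies strictly below''. With \dl I, each $\Diamond R$ also has a formal inverse $(\Diamond R)^-$.

\begin{definition}[Type, label]
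A \emph{type} is a set of concept names and symbols $\Diamond B$ that satisfies all axioms $\top\sub\beta$ and, for each axiom $A\equiv\pf B$, contains $A$ iff it contains $B$ and not $\Diamond B$.

A \emph{label} is a set $\mu$ of members of $\Rol$ and $\Diamond$-symbols for roles. It must be closed under the role inclusions and, for each $\pf R\in\Rol$, contain $\pf R$ iff it contains $R$ and not $\Diamond R$. With \dl I, its elementwise inverse $\mu^-$ must also have these properties.
\end{definition}

The empty set is a label. For a type or label $\mu$, with $\xi$ ranging over the concepts or roles for which $\Diamond\xi$ is defined, put
\[
X(\mu)=\{\xi\mid \xi\in\mu\},\qquad Z(\mu)=\{\xi\mid\Diamond\xi\in\mu\}.
\]

\begin{definition}[Support]
We say that $\nu$ \emph{supports $\xi$ in $\mu$} if $\xi\in X(\nu)\setminus Z(\nu)$ and $X(\nu)\cup Z(\nu)\subseteq Z(\mu)$.

An \emph{annotation} of a set $\Delta$ gives each element a type $\tp(d)$ and each pair a label $\lambda(d,e)$. With \dl I, we require $\lambda(e,d)=\lambda(d,e)^-$. The annotation is \emph{supported} if, for every occurring type (label) $\mu$, every $\xi\in Z(\mu)$ is supported in $\mu$ by an occurring type (label).
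\end{definition}

A model $\OO$ of $\K$ induces an annotation $\tp^\OO,\lambda^\OO$ by giving the symbols their intended meaning. Conversely, an annotation interprets the concept and role names.

\begin{lemma}\label{lem:order}
(a) The annotation induced by a model of $\K$ is supported.

(b) For every supported annotation there are well-founded strict partial orders under which each $R\in\Rol$ denotes $\{p\mid R\in\lambda(p)\}$ and all axioms $\top\sub\beta$, $A\equiv\pf B$ and $R\sub S$ hold.
\end{lemma}

\begin{proof}
We treat pairs, writing $X(p)$ for $X(\lambda(p))$ and likewise for $Z$. Elements are treated in the same way.

(a) If $R\in Z(p)$, choose $p'$ minimal among the $R$-pairs below $p$. Transitivity of $\ll$ gives $R\notin Z(p')$ and $X(p')\cup Z(p')\subseteq Z(p)$.

(b) Put $p'\ll p$ iff $X(p')\cup Z(p')\subseteq Z(p)$ and $Z(p')\neq Z(p)$. This relation is transitive. It is irreflexive and well-founded because the finite set $Z$ grows strictly along it. By support, $R\in Z(p)$ iff $R\in X(p')$ for some $p'\ll p$. The claim about $\Rol$ follows by induction on roles, and the axioms follow from the definition of types and labels.\qed
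\end{proof}

\subsection{Presentations}

From here to the end of Section~\ref{sec:calculus}, \emph{$\LL$ contains neither \dl{OIQ} nor \dl{SHOI}}.

Let $m$ be the sum of the numbers $k$ in the at-least and at-most axioms. We build ground terms from the individual names, called \emph{individuals} below, and unary function symbols $f_1,\dots,f_m$, $g$, $j_1,\dots,j_\ell$. The number $\ell$ is fixed after the definition of presentations. The letters $f,f'$ range over all function symbols. The terms \emph{near} $t$ are those of the forms $t$, $f(t)$, $f'(f(t))$, $a$ and $f(a)$.

\begin{definition}[Frame]
A \emph{frame} declares each term $t$ other than an individual to be either \emph{anonymous}, with $[t]=t$, or an \emph{alias} of an individual $a$, with $[t]=a$. We put $[a]=a$. The domain $\Delta$ consists of the individuals and the anonymous terms. The \emph{parent} of an anonymous term $f(t)$ is $[t]$. The \emph{links} are:
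\begin{itemize}
\item all pairs of individuals;
\item the \emph{tree links} $([t],f(t))$, for $f(t)$ anonymous;
\item with \dl O, all pairs $(t,a)$ with $t$ anonymous and $a$ an individual;
\item with \dl I, all loops $(t,t)$ on $\Delta$ and the reverses of all links.
\end{itemize}
Each element of $\Delta$ has a type, and $\tp(t)=\tp([t])$ for aliases. Each link has a label. With \dl I, we require $\lambda(e,d)=\lambda(d,e)^-$.
\end{definition}

The tree links form a forest rooted at the individuals. A link between individuals is \emph{stored at} its first component. Any other link is stored at its anonymous end, and at the child if it has two distinct anonymous ends. A link is \emph{near} $t$ if it is stored at a term near $t$.

A link is \emph{main} unless it goes from an individual $a$ to an anonymous term not of the form $f(a)$. A link $(d,e)$ \emph{counts} for an axiom $A\sub{\geq}k\,R.B$ or $A\sub{\leq}k\,R.B$ if $A\in\tp(d)$, $R\in\lambda(d,e)$ and $B\in\tp(e)$.

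\begin{definition}[Presentation]
A \emph{presentation} of $\K$ is a frame that satisfies the following conditions.
\begin{description}
\item[(P1)] The assertions and the axioms $A\equiv\{a\}$ hold in $\Delta$. The axioms $A\sub\forall R.B$ hold along all links.
\item[(P2)] Let $d\in\Delta$ and $A\in\tp(d)$. For each axiom $A\sub{\geq}k\,R.B$, at least $k$ main links leaving $d$ count. For each axiom $A\sub{\leq}k\,R.B$, at most $k$ links leaving $d$ count, and all of these are main.
\item[(P3)] If $(d,d')$, $(d',e)$ and $(d,e)$ are links, then $\lambda(d,d')\cap\lambda(d',e)\cap\Tr\subseteq\lambda(d,e)$.
\item[(P4)] For each term $t$, each $\xi\in Z(\tp(t))$ is supported in $\tp(t)$ by the type of a term near $t$. For each label $\mu$ of a link stored at $t$, each $\xi\in Z(\mu)$ is supported in $\mu$ by the label of a link near $t$.
\item[(P5)] If $\LL$ has \dl S, the applicable case among (a)--(d) below holds.
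\end{description}
\end{definition}

Condition (P5) controls the pairs that transitivity adds. In cases (a) and (b), elements carry \emph{markers} $(A,U)$, where $A$ is a concept name and $U\subseteq\Tr$. Markers must propagate: if $(d,e)$ is a link with $U\subseteq\lambda(d,e)$, and $A\in\tp(d)$ or $d$ carries $(A,U)$, then $e$ carries $(A,U)$.

\paragraph{(a) $\LL$ lacks \dl H.} Only markers with $|U|=1$ are used. If $e$ carries $(A,\{T\})$ and $A\sub\forall T.B\in\K$, then $B\in\tp(e)$.

\paragraph{(b) $\LL$ is \dl{SHI} or \dl{SHIQ}.} All markers with $U\ne\emptyset$ are used. Let $\lst_A(e)$ be the set of all $U$ such that $e$ carries $(A,U)$. We require:
\begin{quote}
$(*)$ For each axiom $A\sub\forall R.B$, each $e\in\Delta$ with $B\notin\tp(e)$, and each nonempty $U\in\lst_A(e)$, some link near $e$ has a label that includes $U$ and omits $R$.
\end{quote}

\paragraph{(c) $\LL$ is \dl{SH} or \dl{SHQ}.} For a concept name or individual $\sigma$, say that $d$ \emph{matches} $\sigma$ if $\sigma\in\tp(d)$ or $d=\sigma$. Put $U_\sigma(a)=\emptyset$ for individuals. For $e$ with parent $d$, put
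\[
U_\sigma(e)=\begin{cases}\lambda(d,e)\cap\Tr&\text{if $d$ matches $\sigma$,}\\ \lambda(d,e)\cap U_\sigma(d)&\text{otherwise.}\end{cases}
\]
Thus $U_\sigma(e)$ consists of the transitive roles common to the tree path from the nearest proper ancestor that matches $\sigma$. It is empty if there is no such ancestor. Let $\Gamma$ be the set of triples $(A,a,\lambda(b,a)\cap\Tr)$, for individuals $a,b$ with $A\in\tp(b)$. We require $(*)$ for
\[
\lst_A(e)=\{U_A(e)\}\cup\{V\cap U_a(e)\mid (A,a,V)\in\Gamma\}.
\]

\paragraph{(d) $\LL$ is \dl{SHO} or \dl{SHOQ}.} The presentation has two \emph{parameters}: a set $\Gamma$ of triples and a nonempty, cyclically ordered set $\Theta$ of labels. We require three things.
\begin{itemize}
\item $\Gamma$ contains $(A,a,\lambda(d,a)\cap\Tr)$ for every individual $a$, every $d\in\Delta$ and every concept name $A\in\tp(d)$.
\item With the lists of (c) formed from this $\Gamma$, condition $(*)$ holds with a member of $\Theta$ in place of the label of a nearby link.
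\item Each term $t$ carries some $\theta(t)\in\Theta$ that labels a link near $t$, and $\theta(f(t))$ is the cyclic successor of $\theta(t)$.
\end{itemize}
The last item ensures that every member of $\Theta$ labels a link.

\medskip
A \emph{demand at $t$} is a single requirement, in (P4) or (P5), that a suitable term or link exist near $t$. We take for $\ell$ an upper bound on the number of demands at a term. It is exponential in $|\K|$ in case (b) and polynomial otherwise.

\subsection{From presentations to models}

A \emph{$T$-path} is a nonempty sequence of consecutive links whose labels all contain $T$. Let $U(d,e)$ be the set of all $T\in\Tr$ for which there is a $T$-path from $d$ to $e$.

\begin{lemma}\label{lem:paths}
In a presentation the following hold.

(a) If $(d,e)$ is a link, then $U(d,e)=\lambda(d,e)\cap\Tr$.

(b) Suppose that $\LL$ does not have both \dl O and \dl I, that $(d,e)$ is not a link, and that $U(d,e)\neq\emptyset$. Then $U(d,e)$ is the set of transitive roles common to the labels of a single path $\pi$ from $d$ to $e$. Without \dl I, the element $e$ is anonymous and $\pi$ can be chosen as follows. If $d$ is a proper ancestor of $e$, it is the tree path. Otherwise it is a link $(d,a)$ followed by the tree path from the root $a$ of $e$.
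\end{lemma}

\begin{proof}
(a) Take a $T$-path from $d$ to $e$. We show $T\in\lambda(d,e)$. Suppose that $e$ is an individual and that either $\LL$ has \dl O or the path consists of individuals. Every element of the path then has a link to $e$, so backward induction with (P3) applies. Without \dl I, the only remaining case is that $e$ is anonymous. Then the path ends with the only link entering $e$, which is $(d,e)$.

With \dl I and \dl O, forward induction also handles the case in which $d$ is an individual. By (P3), the claim follows for every path that meets an individual. In the remaining cases with \dl I, first let $d\ne e$. Removing cycles leaves either the link $(d,e)$ itself or a path of individuals. If $d=e$, let $(d,d')$ be the first link. Either $d'=d$, or $T\in\lambda(d',d)$ by what we have just shown, and (P3) applies.

(b) With \dl I and without \dl O, we have $d\neq e$. Let $\pi$ be the shortest path from $d$ to $e$. Any cycle-free path from $d$ to $e$ equals $\pi$, except that a link between individuals may be replaced by a path of individuals. Now apply (a).

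Without \dl I, any element with a path to an individual has a link to it. Hence $e$ is anonymous. An anonymous element is entered only from its parent. So if $d$ is a proper ancestor of $e$, every path from $d$ to $e$ ends with the tree path from $d$. Otherwise it consists of a path from $d$ to $a$ followed by the tree path from $a$, and (a) applies to $(d,a)$.\qed
\end{proof}

\begin{proposition}\label{prop:tomodel}
If $\K$ has a presentation, then $\K$ is consistent.
\end{proposition}

\begin{proof}
We extend the labels to all pairs. A pair $(d,e)$ that is not a link gets the label $\emptyset$ if $U=U(d,e)$ is empty. Otherwise it gets the following label $\lambda_U$.

\paragraph{Without \dl H.} Let $Z^*$ be the union of $X(\mu)\cup Z(\mu)$ over all link labels $\mu$. Let $\lambda_U$ consist of $U$ and the symbols $\Diamond R$ for $R\in Z^*$, together with their formal inverses if $\LL$ has \dl I. This is a label: it contains no role $\pf R$, and each $R\in U$ with $\pf R\in\Rol$ belongs to $Z^*$. To check support, let $\xi\in X(\mu)\cup Z(\mu)$ for a link label $\mu$. If $\xi\notin Z(\mu)$, then $\mu$ supports $\xi$ in $\lambda_U$. Otherwise the label supplied by (P4) for $\mu$ does.

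\paragraph{With \dl H.} Here $\LL$ contains \dl{SH}, so it does not have both \dl O and \dl I. Consider the link labels that include $U$. Among them are the labels on the path $\pi$ of Lemma~\ref{lem:paths}(b). Let $\lambda_U$ consist of the non-simple roles that lie in \emph{all} these labels and the $\Diamond$-symbols that lie in \emph{some} of them.

This is a label. Indeed, a role lies in all these labels together with no $\Diamond R$ exactly as the condition on $\pf R$ requires; non-simplicity passes to super-roles; and $R$ is non-simple iff $\pf R$ is. The path $\pi$ shows that $\lambda_U\cap\Tr=U$. Each $\xi\in Z(\lambda_U)$ lies in $Z(\mu)$ for one of these labels $\mu$. Since $Z(\mu)\subseteq Z(\lambda_U)$, (P4) supplies support.

\paragraph{The model.} In both cases $\lambda_{U^-}=\lambda_U^-$ if $\LL$ has \dl I. So we have a supported annotation, and Lemma~\ref{lem:order}(b) provides the orders. By Lemma~\ref{lem:paths}(a) and the choice of $\lambda_U$, each $T\in\Tr$ holds exactly between the ends of $T$-paths. It is therefore transitive. Simple roles occur only on links, so (P2) gives the at-least and at-most axioms.

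By (P1), it remains to check an axiom $A\sub\forall R.B$ on a non-link $(d,e)$ with $A\in\tp(d)$ and $R\in\lambda_U$. Without \dl H we have $R\in U$. The marker $(A,\{R\})$ propagates to $e$, so $B\in\tp(e)$.

With \dl H, some $U'\in\lst_A(e)$ includes $U$. In case (b), the marker $(A,U)$ propagates along $\pi$. In cases (c) and (d), use the two shapes of $\pi$. If $d$ is a proper ancestor of $e$, then $U\subseteq U_A(e)$, since the nearest ancestor matching $A$ lies on $\pi$. Otherwise $U=V\cap U_a(e)$ for $V=\lambda(d,a)\cap\Tr$, and $(A,a,V)\in\Gamma$. If $B\notin\tp(e)$, then $(*)$ gives a link label that includes $U'$ and omits $R$. This contradicts $R\in\lambda_U$.\qed
\end{proof}

\subsection{From models to presentations}

\begin{proposition}\label{prop:topres}
Let $\OO$ be a model of $\K$. If $\LL$ has \dl O or \dl Q, assume that distinct individuals denote distinct objects. Then $\K$ has a presentation, for suitable parameters in case (d).
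\end{proposition}

\begin{proof}
By induction on the depth of terms, we build a frame and a map $h$ from terms to $\Delta^\OO$ with $h(a)=a^\OO$ and $h(t)=h([t])$. We put $\tp(t)=\tp^\OO(h(t))$.

\paragraph{Labels.} If $\LL$ has \dl Q, call the following links \emph{reduced}: loops at anonymous terms, tree links entering a term $j_i(t)$, and their reverses. All other links are \emph{exact}. An exact link $(d,e)$ gets the label $\lambda^\OO(h(d),h(e))$. A reduced link gets this label with its simple roles deleted. The result is again a label, with the same transitive roles and $\Diamond$-symbols.

\paragraph{Data for (P5).} In cases (a) and (b), let $e$ carry $(A,U)$ iff, for some $u\in A^\OO$, the pair $(u,h(e))$ lies in all roles of $U$. Transitivity in $\OO$ gives propagation, and the requirement in (a) follows. In case (d), let $\Theta$ be the set of labels occurring in $\OO$, and choose $\theta(t)$ according to the depth of $t$. Let $\Gamma$ be the set of all $(A,a,\lambda^\OO(u,a^\OO)\cap\Tr)$ with $u\in A^\OO$.

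In cases (b)--(d), consider a nonempty $U\in\lst_A(e)$. There is $u\in A^\OO$ such that $(u,h(e))$ lies in all roles of $U$. This holds by definition in (b), and by transitivity along the relevant path in (c) and (d). If $A\sub\forall R.B\in\K$ and $B\notin\tp(e)$, the label of this pair omits $R$. This proves the version of $(*)$ in (d). Together with Lemma~\ref{lem:order}(a), it also shows that every demand is met by the type of some object, or the label of some pair, of $\OO$. The demands at $t$ are known once $t$ has been constructed.

\paragraph{Children.} For each $u\in\Delta^\OO$, choose a set $W(u)$ of at most $m$ objects. It contains $k$ witnesses for each at-least axiom that applies to $u$. It also contains all $R$-successors in $B$ for each axiom $A\sub{\leq}k\,R.B$ that applies to $u$. Call an object $v$ \emph{covered} at $d\in\Delta$ if $v=h(d')$ for an exact link $(d,d')$, where $d'$ is an individual or the parent of $d$. Some terms will be given an object as a \emph{target}. Given $t$, proceed as follows.
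\begin{enumerate}
\item If $t\in\Delta$, then for each $v\in W(h(t))$ not covered at $t$, make one term $f_i(t)$ anonymous with image $v$.
\item If $t$ has a target $v\notin W(h(t))$ that is not covered at $[t]$, make $g(t)$ anonymous with image $v$.
\item For the $i$-th demand at $t$, choose an object $u$ or a pair $(u,v)$ that meets it. Put $h(j_i(t))=u$ and, for a pair, give $j_i(t)$ the target $v$. If $u$ is denoted by an individual, make $j_i(t)$ an alias of that individual. Otherwise make it anonymous.
\item Make all remaining terms $f(t)$ aliases of a fixed individual.
\end{enumerate}

\paragraph{Verification.} Demands for types are met by the terms $j_i(t)$. Consider a demand met by $(u,v)$, and let $s=j_i(t)$. There is an exact link from $[s]$ to an element with image $v$. It is a covering link, or it enters some $f_{i'}([s])$, or it enters $g(s)$. In each case it is near $t$. Thus (P4) and (P5) hold.

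Condition (P3) holds because labels agree with $\OO$ on $\Tr$. With \dl O, every object denoted by an individual is covered everywhere, so no anonymous term has such an image. This gives the nominal axioms. The rest of (P1) is inherited from $\OO$.

Every member of $W(h(d))$ is the image of the end of an exact main link leaving $d$. This gives the at-least part of (P2). For the at-most part, $\LL$ has \dl Q, so it does not have both \dl O and \dl I. A link $(d,e)$ that counts is exact and has $h(e)\in W(h(d))$. Hence $e$ was not created in step~2, and the link is either a covering link or enters some $f_i(d)$. Such links are main. Their ends have distinct images, because the covering links of $d$ go either only to individuals or only to its parent, and step~1 skips covered objects. So at most $k$ links count.\qed
\end{proof}

\section{Mapping from $\LL^\bullet$ to matrices}

We use the positive representation of the connection method. A \emph{clause} is a set of literals, read as an existentially quantified conjunction. A \emph{matrix} is a finite set of clauses, read as a disjunction. A \emph{countermodel} of a matrix is a Herbrand structure in which all ground instances of all its clauses are false. A matrix is valid iff it has no countermodel.

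\begin{definition}[Local matrix]
The \emph{window} consists of one variable $x$, the terms $f(x)$ and the individuals. A matrix is \emph{local} if all its predicates are unary and all its terms lie in the window. Its \emph{width} $w$ is the number of atoms that can be formed from its predicates and the window.
\end{definition}

\begin{proposition}\label{prop:matrix}
From an $\LL^\bullet$ KB $\K$ of size $n$ one can compute a finite family $\mathcal M(\K)$ of local matrices such that $\K$ is inconsistent iff all its members are valid. Each member can be computed from its index in time polynomial in the size bound below, where $p$ is a polynomial.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
$\LL$ & size & width & bits in an index\\
\hline
\dl{SHI}, \dl{SHIQ} & $2^{p(n)}$ & $2^{p(n)}$ & $p(n)$\\
\dl{SHO}, \dl{SHOQ} & $2^{p(n)}$ & $p(n)$ & $2^{p(n)}$\\
the other 23 logics & $p(n)$ & $p(n)$ & $p(n)$\\
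\hline
\end{tabular}
\end{center}
If $\LL$ has neither \dl O nor \dl Q, the family consists of one matrix.
\end{proposition}

\begin{proof}
Normalise $\K$. An index specifies which individual names are to be merged, if $\LL$ has \dl O or \dl Q. In case (d) it also specifies $\Gamma$ and $\Theta$. By Propositions~\ref{prop:tomodel} and~\ref{prop:topres}, $\K$ is consistent iff there is a presentation for some index. Fix an index.

We encode a frame and its data for (P5) by unary predicates on terms. They record whether $t$ is an individual, whether $[t]=a$, the type of $t$, its markers, the sets $U_\sigma(t)$, the label $\theta(t)$, and the labels of the links stored at $t$. An alias must have the same type, markers and sets $U_\sigma$ as its individual. With \dl O and \dl I, a tree link leaving an individual is also the reverse of a link to that individual, and we require the two records to agree.

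All conditions can be written as $\forall x\,\varphi$, where $\varphi$ is a Boolean combination of atoms on terms near $x$. For demands this holds by definition. For conditions on an anonymous element and its links, write the element as $f(x)$. The data of its parent are then available at $x$, and its children are among the terms $f'(f(x))$. Conditions on the main links leaving an individual are ground. The requirement that a non-main link does not count is checked where the link is stored. Finally, a triangle in (P3) has at most two distinct anonymous vertices, and if it has two, they are parent and child.

Add predicates $P_f$ with $\forall x\,(P_f(x)\leftrightarrow P(f(x)))$. Replace $P(f'(f(x)))$ by $P_{f'}(f(x))$ and $P(f(a))$ by $P_f(a)$. All terms now lie in the window.

Outside cases (b) and (d), the conditions have Boolean circuits of polynomial size, since counting up to a threshold does. Naming each gate by a new predicate of $x$ gives a conjunctive normal form of polynomial size. In case (b) the same construction has exponential size. In case (d), the conditions that depend on the parameters involve polynomially many atoms. We put them into conjunctive normal form by truth tables, which needs no new predicates.

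The negation of the resulting sentence is a local matrix. It has a countermodel iff there is a presentation for the given index.\qed
\end{proof}

\section{Connection calculus}\label{sec:calculus}

Inside a derivation, $x$ is treated as a constant. A \emph{copy} of a clause $C\in M$ is $C$ itself or, if $C$ is function-free, an instance $C[x/t]$ with $t$ in the window. We write $\overline L$ for the complement of a literal, and put $\overline C=\{\overline L\mid L\in C\}$. A set of literals is \emph{consistent} if it has no complementary pair.

As in~\cite{source}, the calculus works on triples $\tuple{C,M,P}$ consisting of a goal, a matrix and an active path. Its rules are shown in Fig.~\ref{fig:calculus}. The first four are the usual ones, confined to the window. The Lemma rule takes the place of blocking: a clause proved for the arbitrary term $x$ can afterwards be used at $f(x)$ or at an individual. A \emph{connection proof} of $M$ is a derivation of $\tuple{\varepsilon,M,\{\}}$.

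\begin{figure}[t]
\begin{gather*}
\text{Axiom (Ax)}\quad\frac{}{\{\},M,P}
\qquad\qquad
\text{Start (St)}\quad\frac{C_1,M,P}{\varepsilon,M,P}\\[1.5ex]
\text{Reduction (Red)}\quad\frac{C,M,P}{C\cup\{L\},M,P}\quad\text{if }\overline L\in P\\[1.5ex]
\text{Extension (Ext)}\quad\frac{C_1\setminus\{\overline L\},M,P\cup\{L\}\qquad C,M,P}{C\cup\{L\},M,P}\quad\text{if }\overline L\in C_1,\ L\notin P\\[1.5ex]
\text{Lemma (Lem)}\quad\frac{\varepsilon,M,\overline C\qquad\varepsilon,M\cup\{C\},\{\}}{\varepsilon,M,\{\}}\quad\text{if $C$ is function-free}
\end{gather*}
\caption{The calculus. $C_1$ is a copy of a clause of $M$. In Red and Ext, $L\notin C$.}\label{fig:calculus}
\end{figure}

\begin{lemma}[Soundness of the calculus]\label{lem:sound}
A local matrix with a connection proof is valid.
\end{lemma}

\begin{proof}
A \emph{situation} for $(M,P)$ is a countermodel of $M$ together with a value of $x$ that falsifies all literals of $P$. Every copy is false in a situation. We show two statements by induction on derivations. If $\tuple{C,M,P}$ is derivable, then $C$ is true in every situation for $(M,P)$. If $\tuple{\varepsilon,M,P}$ is derivable, there is no such situation.

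The cases Ax, St and Red are immediate. For Ext, the right premise makes $C$ true. If $L$ were false, the left premise would make the copy $C_1$ true, which is impossible. For Lem, the left premise says that $C$ is false for all values of $x$ in every countermodel of $M$. Such a countermodel would be one of $M\cup\{C\}$, which the right premise excludes.\qed
\end{proof}

The next lemma is the familiar completeness of regular ground connection proofs (cf.~\cite{lmg}), with an initial path. An \emph{assignment} gives truth values to the atoms of the window. It \emph{falsifies} a path if it falsifies all its literals.

\begin{lemma}[Completeness on the window]\label{lem:window}
Let $P$ be consistent. If no assignment falsifies $P$ and all copies of clauses of $M$, then $\tuple{\varepsilon,M,P}$ has a derivation without Lem.
\end{lemma}

\begin{proof}
Call a set $G$ of copies \emph{$P$-minimal} if it is minimal with the property that no assignment falsifies $P$ and all members of $G$. Such a set exists, and it is nonempty because $P$ is consistent. By St, it suffices to derive $\tuple{C',M,P}$ whenever $P$ is consistent, $G$ is $P$-minimal and $C'\subseteq C\in G$. We use induction on the number of atoms not occurring in $P$.

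Choose an assignment $\alpha$ that falsifies $P$ and $G\setminus\{C\}$. It satisfies $C$. Let $L\in C'$. Then $L\notin P$. If $\overline L\in P$, Red removes $L$ from the goal.

Otherwise $P'=P\cup\{L\}$ is consistent. Choose a $P'$-minimal $G'\subseteq G$. Changing the value of $L$ in $\alpha$ gives an assignment that falsifies $P'$ and $C$. It therefore satisfies some $C_1\in G'\setminus\{C\}$. Since $\alpha$ falsifies $C_1$, we have $\overline L\in C_1$. The induction hypothesis derives $\tuple{C_1\setminus\{\overline L\},M,P'}$, so Ext removes $L$. When all literals have been removed, Ax applies.\qed
\end{proof}

\paragraph{Algorithm $\mathbf{Valid}(M)$.}
\begin{enumerate}
\item While there is a consistent function-free clause $C\notin M$ such that $\tuple{\varepsilon,M,\overline C}$ has a derivation without Lem, add $C$ to $M$.
\item Return \emph{True} iff $\tuple{\varepsilon,M,\{\}}$ has a derivation without Lem.
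\end{enumerate}

\paragraph{Algorithm $\mathbf{Inconsistent}(\K)$.} Return \emph{True} iff $\mathbf{Valid}(M)$ returns \emph{True} for every $M\in\mathcal M(\K)$.

\begin{theorem}[Termination]\label{thm:term}
Let $\LL$ contain neither \dl{OIQ} nor \dl{SHOI}. Then $\mathbf{Inconsistent}$ terminates on every $\LL^\bullet$ KB. It runs in exponential time if $\LL$ contains neither \dl{SHO} nor \dl{SHI}, and in doubly exponential time otherwise. For \dl{SHO} and \dl{SHOQ}, each call of $\mathbf{Valid}$ takes exponential time.
\end{theorem}

\begin{proof}
We show that $\mathbf{Valid}(M)$ takes time $(2^w|M|)^{O(w)}$, where $|M|$ is the size of $M$. The bounds then follow from Proposition~\ref{prop:matrix}.

There are at most $3^w$ consistent function-free clauses, so at most $2^{O(w)}$ searches for a derivation are made. In one search, the literals of a goal can be solved independently, because no substitution is shared. To solve a literal, try Red and then each copy that contains its complement. There are at most $w(|M|+3^w)$ copies, each with at most $2w$ literals. Each left premise of Ext adds a new literal to the path, so the recursion has depth at most $2w$.\qed
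\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Let $\LL$ contain neither \dl{OIQ} nor \dl{SHOI}, and let $\K$ be an $\LL^\bullet$ KB. If $\mathbf{Inconsistent}(\K)$ returns True, then $\K$ is inconsistent.
\end{theorem}

\begin{proof}
If $\mathbf{Valid}(M)$ returns \emph{True}, the derivations it found combine by Lem into a connection proof of $M$. Apply Lemma~\ref{lem:sound} and Proposition~\ref{prop:matrix}.\qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\LL$ contain neither \dl{OIQ} nor \dl{SHOI}, and let $\K$ be an $\LL^\bullet$ KB. If $\K$ is inconsistent, then $\mathbf{Inconsistent}(\K)$ returns True.
\end{theorem}

\begin{proof}
Suppose that $\mathbf{Valid}(M)$ returns \emph{False}, with final matrix $M^*\supseteq M$. By Proposition~\ref{prop:matrix}, it suffices to build a countermodel of $M$. We fix the atoms at each ground term $t$ by induction on its depth.

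Let $S_t$ be the function-free clause that describes $t$ and the individuals. For each predicate $Q$, it contains $Q(x)$ or $\neg Q(x)$ according to the value of $Q(t)$, and it contains all literals true of the individuals. We maintain $S_t\notin M^*$.

By Lemma~\ref{lem:window}, some assignment falsifies all copies of clauses of $M^*$. Use it to fix the atoms at the individuals. It makes $S_a[x/a]$ true, so $S_a\notin M^*$.

Now let $S_t\notin M^*$. Since step~1 has stopped, $\tuple{\varepsilon,M^*,\overline{S_t}}$ has no derivation without Lem. By Lemma~\ref{lem:window}, some assignment satisfies $S_t$ and falsifies all copies. Give each $Q(f(t))$ the value that it gives to $Q(f(x))$. Then $C[x/t]$ is false for every $C\in M$. Moreover, the assignment makes $S_{f(t)}[x/f(x)]$ true, so $S_{f(t)}\notin M^*$.\qed
\end{proof}

\section{Example of proof}

The KB $\{B(a),\ \pf B\sub\bot\}$ is inconsistent, because a nonempty concept has a minimal element. To keep its matrix small, we omit aliases and links and let $j(x)$ be the term that supports $x$. The relevant clauses are
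\begin{align*}
C_1&=\{\neg B(a)\}, & C_2&=\{B(x),\neg\Diamond B(x)\},\\
C_3&=\{\Diamond B(x),\neg B(j(x))\}, & C_4&=\{\Diamond B(x),\Diamond B(j(x))\}.
\end{align*}
We first prove the lemma $\{\Diamond B(x)\}$, starting from $C_3$ with the path $\{\neg\Diamond B(x)\}$. The literal $\Diamond B(x)$ is closed by Red. We extend $\neg B(j(x))$ into $C_2[x/j(x)]$, which leaves $\neg\Diamond B(j(x))$. Extending this into $C_4$ leaves $\Diamond B(x)$, which Red closes again.

The main derivation starts from $C_1$ and extends into $C_2[x/a]$. The remaining literal $\neg\Diamond B(a)$ is closed by the copy $\{\Diamond B(a)\}$ of the lemma.

Reusing lemmas can save an exponential. Let $\delta(\K)$ be the matrix of~\cite{source}. It is the clausal form of the negated first-order translation of $\K$, with a function symbol for each existential restriction of the KB, together with clauses for the order axioms.

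\begin{proposition}\label{prop:long}
There are inconsistent \dl{ALC} KBs $\K_n$ of size polynomial in $n$ such that every proof of $\delta(\K_n)$ in the calculus of~\cite{source} uses at least $2^{2^n-1}-1$ clause copies.
\end{proposition}

\begin{proof}
Let $B_1,\dots,B_n$ be the bits of a counter, and let the Boolean concept $\beta_i$ say that bit $i$ of the next value modulo $2^n$ is $1$. The KB $\K_n$ consists of
\[
(A\sqcap\neg B_1\sqcap\dots\sqcap\neg B_n)(a),\qquad A\sub\exists r.A\sqcup\exists s.A,\qquad B_1\sqcap\dots\sqcap B_n\sub\neg A,
\]
together with $\beta_i\sub\forall R.B_i$ and $\neg\beta_i\sub\forall R.\neg B_i$ for $R\in\{r,s\}$ and all $i$. It is inconsistent. The only function symbols of $\delta(\K_n)$ are $f$ and $g$, for the two existential restrictions.

A proof yields a valid disjunction of ground instances, one for each clause copy. Let $t$ be a ground term of depth less than $2^n-1$. Suppose that no clause of the second axiom is instantiated at $x=t$. In the Herbrand universe, make $A$ true exactly at the subterms of $t$, and set the counter at each subterm to its depth. Make $r(u,f(u))$ true when $f(u)$ is a subterm of $t$, and likewise for $s$ and $g$. Make all other atoms false. This falsifies all the instances, a contradiction. So each of the $2^{2^n-1}-1$ terms $t$ needs its own copy.\qed
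\end{proof}

By Theorems~\ref{thm:term} and~\ref{thm:complete}, our method finds a proof of singly exponential size for each $\K_n$.

\section{Lower bounds and the remaining logics}

The lower bounds rest on one observation. If $R\sub S$ holds, then a pair in both $R$ and $\pf S$ is also in $\pf R$. Iterating it simulates role conjunctions, which are interpreted by intersection.

\begin{lemma}\label{lem:conj}
Let $\LL$ be \dl{SHI} or \dl{SHO}. Consistency of classical $\LL$ KBs in which existential and universal restrictions may use role conjunctions reduces in polynomial time to consistency in $\LL^\bullet$.
\end{lemma}

\begin{proof}
Normalise the KB. In each existential restriction, replace the conjunction by a fresh role name included in all its conjuncts. Next take a fresh concept name $G$. Replace each $\top\sub\beta$ by $G\sub\beta$, assert $G$ of all individuals, and add $G\sub\forall R.G$ for all roles $R$ of the KB. This preserves consistency, since a model can be restricted to $G$. Models can now be enlarged by isolated objects that belong to no concept name.

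Replace each axiom $A\sub\forall(R_1\sqcap\dots\sqcap R_k).B$ with $k\geq2$ by $A\sub\forall\pf q_k.B$ and
\[
R_1\sub\pf q_1,\qquad R_i\sub c_i,\qquad c_i\sub q_{i-1},\qquad\pf c_i\sub\pf q_i\qquad(2\le i\le k).
\]
The role names $c_i,q_i$ are fresh for each axiom. Write $P_i=R_1\cap\dots\cap R_i$. In a model of the new KB, the observation above gives $P_i\subseteq\pf q_i$ by induction on $i$. So the replaced axiom holds.

Conversely, take a model of the KB before this replacement. For each replaced axiom and each $2\leq i\leq k$, add an isolated object $z_i$, and let $p_i=(z_i,z_i)$. Put
\[
c_i=R_i\cup\{p_i\},\qquad q_i=P_i\cup\{p_i\}\cup c_{i+1},
\]
omitting $p_1$ and $c_{k+1}$. Place $p_i$ below the pairs of $R_i\setminus P_i$, and make no other comparisons. No chain has three elements, so this is a well-founded strict partial order. The pairs $p_i$ of one axiom lie in no role of another.

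We have $\pf c_i=P_i\cup\{p_i\}$. The only new pairs in $q_i$ are $p_i$ and $p_{i+1}$, and neither lies below a pair of $P_i$. Hence $P_1\subseteq\pf q_1$ and $\pf c_i\subseteq\pf q_i$. Finally, $\pf q_k=P_k\cup\{p_k\}$ and $z_k\notin A$. So all new axioms hold.\qed
\end{proof}

We use two standard tiling problems~\cite{bgg,tobies}. Their input includes a finite set of tiles with horizontal and vertical matching relations. It is undecidable whether $\mathbb N^2$ can be tiled. Given also tiles $D_0,\dots,D_{n-1}$, it is \textsc{NExpTime}-complete whether the $2^n\times2^n$ torus can be tiled with $D_i$ at $(i,0)$.

We treat tiles as pairwise disjoint concept names. Let $N_0(D)$ and $N_1(D)$ be the disjunctions of the tiles allowed to the right of $D$ and above $D$, respectively.

\begin{proposition}\label{prop:hard}
Consistency is \textsc{2ExpTime}-hard in \dlb{SHI} and \textsc{NExpTime}-hard in \dlb{SHO}.
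\end{proposition}

\begin{proof}
Consistency in \dl{SHI} with role conjunctions is \textsc{2ExpTime}-hard~\cite{gk}, so Lemma~\ref{lem:conj} gives the first claim. For the second, we reduce torus tiling to \dl{SHO} with role conjunctions.

Encode positions by $k=2n$ bits $B_1,\dots,B_k$, and write $B^1_l=B_l$ and $B^0_l=\neg B_l$. For each direction $\kappa\in\{0,1\}$, a Boolean concept $\beta^\kappa_{l,c}$ of polynomial size says that bit $l$ of the next position in direction $\kappa$ is $c$. Take transitive roles $t^\kappa_{l,c}$, the assertion $L_0(o)$ and the following axioms. Here $1\leq i,l\leq k$, $b,c\in\{0,1\}$, and $D$ ranges over the tiles.
\begin{align*}
&L_{i-1}\sub\exists r_{i,b}.(L_i\sqcap B_i^b), && B_l^c\sub\forall r_{i,b}.B_l^c\quad\text{for }l<i,\\
&r_{i,b}\sub t^\kappa_{l,c}\quad\text{unless $i=l$ and $b\neq c$}, && t^\kappa_{l,c}\sub s^\kappa_l,\\
&L_k\sqcap\beta^\kappa_{l,c}\sub\exists t^\kappa_{l,c}.\{o\}, && L_k\sub\textstyle\bigsqcup_D D,
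\end{align*}
\[
L_k\sqcap D\sub\forall(s^\kappa_1\sqcap\dots\sqcap s^\kappa_k).(\neg L_k\sqcup N_\kappa(D)).
\]
Add axioms that give the tile $D_i$ to the members of $L_k$ at position $(i,0)$.

In a model, choose for each position an element of $L_k$ that is reached from $o$ along the corresponding roles $r_{i,b}$. Let $d$ and $e$ be chosen for a position and its successor in direction $\kappa$. If bit $l$ of $e$ is $c$, then both $(d,o)$ and $(o,e)$ lie in $t^\kappa_{l,c}$. So $(d,e)$ lies in every $s^\kappa_l$, and the tiles match.

Conversely, given a tiling, take the full binary tree of depth $k$ with root $o$ and label its leaves by the tiles. Add the required edges from the leaves to $o$, and close the roles under the role axioms. A $t^\kappa_{l,c}$-path from a leaf $d$ to a leaf $e$ begins with $(d,o)$ and ends with the branch of $e$. So $c$ is bit $l$ both of the successor position of $d$ and of the position of $e$. The conjunction therefore joins only leaves at successive positions, and we have a model.\qed
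\end{proof}

With both nominals and inverses, a transitive role can contain the product of two concepts (cf.~\cite{rkh}). Intersecting with such a product closes the squares of a grid. Lemma~\ref{lem:conj} does not suffice here, because the intersection must be fed back into transitive roles.

\begin{theorem}\label{thm:undec}
Consistency in \dlb{SHOI} is undecidable, even with one nominal and no typicality on concepts.
\end{theorem}

\begin{proof}
We reduce the tiling problem for $\mathbb N^2$. The indices $i,j$ are read modulo $2$. Take transitive roles $t_{i,j}$ and $u_{i,j}$, the assertion $A_{0,0}(a)$, and the axioms
\begin{gather*}
A_{i,j}\sub\exists h_{i,j}.A_{i+1,j}\sqcap\exists v_j.A_{i,j+1}\sqcap\exists u_{i,j}.\{o\}\sqcap\exists u_{i,j+1}^-.\{o\},\\
h_{i,j}^-\sub t_{i,j},\qquad v_j\sub t_{i,j},\qquad h_{i,j+1}\sub t_{i,j},\\
t_{i,j}\sub q,\qquad u_{i,j}\sub\pf q,\qquad\pf t_{i,j}\sub v_j,\\
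A_{i,j}\sub\textstyle\bigsqcup_D D,\qquad D\sub\forall h_{i,j}.N_0(D)\sqcap\forall v_j.N_1(D).
\end{gather*}

\paragraph{From a model to a tiling.} Choose objects $e_{x,y}\in A_{x,y}$ as follows. Let $e_{0,0}$ be the object denoted by $a$. Let $e_{0,y+1}$ be a $v_y$-successor of $e_{0,y}$, and let $e_{x+1,y}$ be an $h_{x,y}$-successor of $e_{x,y}$. We show $(e_{x,y},e_{x,y+1})\in v_y$ by induction on $x$. The case $x=0$ holds by choice.

For the step, let $p=(e_{x+1,y},e_{x+1,y+1})$. The path through $e_{x,y}$ and $e_{x,y+1}$ puts $p$ in $t_{x,y}$. The path through $o$ puts $p$ in $u_{x+1,y}$, and hence in $\pf q$. Since $t_{x,y}\subseteq q$, we get $p\in\pf t_{x,y}\subseteq v_y$. The tiles of the objects $e_{x,y}$ therefore form a tiling.

\paragraph{From a tiling to a model.} Take the domain $\mathbb N^2\cup\{o\}$, with $a=(0,0)$, and interpret the tiles by the tiling. Let $A_{i,j}$ consist of the points with parities $(i,j)$. Let $h_{i,j}$ consist of the unit steps to the right from $A_{i,j}$, and $v_j$ of the unit steps upwards from rows of parity $j$. Let $q$ contain all pairs. Let $t_{i,j}$ be the transitive closure of $h_{i,j}^-\cup v_j\cup h_{i,j+1}$. Let $u_{i,j}$ be the transitive closure of $(A_{i,j}\times\{o\})\cup(\{o\}\times A_{i,j+1})$.

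By parity, the steps of a path generating $t_{i,j}$ form a contiguous part of the sequence $h_{i,j}^-,v_j,h_{i,j+1}$. Hence each pair of $t_{i,j}$ either lies in $v_j$ or joins adjacent columns. Put $p\ll p'$ iff $p\in v_0\cup v_1$ and $p'$ joins two grid points in columns of different parity. This is a strict partial order with no chain of three elements, and $\pf t_{i,j}=v_j$. Each pair of $u_{i,j}$ involves $o$ or joins columns of equal parity, so it lies in $\pf q$. The remaining axioms hold by construction.\qed
\end{proof}

Two of the logics that contain \dl{OIQ} can be settled without the connection method.

\begin{proposition}\label{prop:oiq}
Consistency in \dlb{ALCOIQ} and \dlb{ALCHOIQ} is \textsc{NExpTime}-complete.
\end{proposition}

\begin{proof}
Classical \dl{ALCOIQ} is already \textsc{NExpTime}-hard~\cite{tobies}. For the upper bound, we reduce to satisfiability in the two-variable fragment with counting, which is in \textsc{NExpTime}~\cite{ph}.

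Express the assertions by concept inclusions with nominals, and normalise. By Lemma~\ref{lem:order}, $\K$ is consistent iff some supported annotation satisfies the nominal, universal, at-least and at-most axioms. Take such an annotation. For each occurring label, choose a pair that carries it and call the ends of this pair \emph{keys}. There are at most $2^N$ keys, with $N$ polynomial in $|\K|$. Choose partial functions $w_1,\dots,w_m$ that supply the witnesses for the at-least axioms. Keep the labels of pairs of keys, of the pairs $(d,w_i(d))$ and of their reverses. Replace all other labels by $\emptyset$. The annotation remains supported and satisfies the same axioms, and all support for labels is available on pairs of keys.

We describe such annotations by structures with two sorts, \emph{elements} and \emph{records}. Unary predicates give each element a type and each key an $N$-bit address. Binary predicates give the functions $w_i$ and the labels of pairs of elements that are not both keys. Each element $d$ also holds copies of the latter labels on the pairs $(d,w_i(d))$, in unary predicates. A record represents a pair of keys. In unary predicates, it holds their two addresses, their label, and a copy of the type of the second key. A pair of keys without a record has the label $\emptyset$.

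Each of the following is expressible in polynomial size with two variables and counting.
\begin{itemize}
\item There is an element, types and labels are well formed, reverse pairs have inverse labels, and all copies are correct.
\item The $w_i$ are partial functions. Nonempty binary labels occur only on their edges and the reverses of these, and never between two keys.
\item Distinct keys have distinct addresses, and distinct records have distinct pairs of addresses. Both addresses of a record belong to keys. Each record has a reverse record with the inverse label.
\item The types meet the support condition. So do all labels held in unary predicates and their inverses, with records supplying the support.
\item The nominal, universal, at-least and at-most axioms hold.
\end{itemize}
For the last item, the $R$-successors of $x$ in $B$ are counted by the formula ``$y$ is an element with $R(x,y)$ and $B(y)$, or $x$ is a key and $y$ is a record with the first address of $x$, with $R$ in its label and $B$ in its type''. Universal restrictions are treated in the same way. Every annotation as above gives a model of the resulting sentence, and every model of the sentence decodes to a supported annotation satisfying the axioms.\qed
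\end{proof}

\begin{theorem}[Classification]
With number restrictions on simple roles and numbers in unary, consistency of $\LL^\bullet$ KBs is
\begin{enumerate}
\item \textsc{ExpTime}-complete if $\LL$ contains none of \dl{OIQ}, \dl{SHO}, \dl{SHI};
\item \textsc{NExpTime}-complete for \dl{SHO}, \dl{SHOQ}, \dl{ALCOIQ} and \dl{ALCHOIQ};
\item \textsc{2ExpTime}-complete for \dl{SHI} and \dl{SHIQ};
\item undecidable for \dl{SHOI} and \dl{SHOIQ}.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:term}--\ref{thm:complete} give the upper bounds in 1 and 3. For \dl{SHO} and \dl{SHOQ}, guess the index of a matrix $M\in\mathcal M(\K)$ and accept if $\mathbf{Valid}(M)$ returns \emph{False}. Classical \dl{ALC} with concept inclusions is \textsc{ExpTime}-hard~\cite{schild}. The rest is Propositions~\ref{prop:hard} and~\ref{prop:oiq} and Theorem~\ref{thm:undec}.\qed
\end{proof}

\section{Concluding remarks}

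The termination, soundness and completeness results of~\cite{source} extend from \dlb{ALCH} to 27 logics, with tight complexity bounds, once blocking is replaced by lemmas over a fixed window. Two changes make this possible. The orders are replaced by support conditions, which also guarantee well-foundedness. The terms of a proof are confined to a window, so that the work done for one term serves all others.

Our results concern monotonic preferential entailment and worst-case bounds. We have not implemented the method, and a practical version should choose its lemmas in a goal-directed way. We have no connection method for \dlb{ALCOIQ} or \dlb{ALCHOIQ}, and we have not treated numbers written in binary. The decidability of \dlb{SOIQ} remains open here: our forest representation does not apply to it, while our undecidability proof uses role inclusions.

\end{document}
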